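# Translating Quantum Hoare Triples with Cyclotomic Amplitudes to Hoare Logic in Linear Size and Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tagba and Potanin recently proposed a translation of the Qafny proof system into Hoare logic with arrays, and left full quantum Hoare logic (QHL) open. Their arrays are exponentially long, and their size bound depends on an array dimension that grows with every Hadamard operation. We show that the arrays can be eliminated. For Qafny triples, and for partial and total QHL triples with while-loops and unbounded integer variables, we construct an equivalent Hoare triple of linear size about a deterministic, array-free integer program. We assume that programs are recursion-free, act on qubits and do not read measurement probabilities, and that gates and assertions are explicit formulas over roots of unity. For a fixed triple, the classical program decides the case of $n$ qubits and $O(n)$-bit classical data exactly, in $O(n^2)$ bits, however long the quantum program runs. For Qafny programs with polynomially many steps it uses $O(n\log n)$ bits. In contrast, every exact statement-by-statement translation needs $2^n-1$ bits on a five-statement program with two black boxes. We also show that the earlier translation, as printed, is unsound.

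## 1 Introduction

A translation from quantum to classical program verification shows what kind of classical program a quantum program resembles, from a verifier's point of view. Li, Tagba and Potanin [1] suggest that it resembles an array program. They represent a quantum state as a multi-dimensional array of basis kets and compile each statement of Qafny [2] to at most eleven array statements. They state that this translation is complete, sound, and of size polynomial in the triple and the array dimension.

This leaves three gaps. First, a state of $n$ qubits can take $2^n$ or more complex numbers, so the classical program is exponentially larger in memory than the quantum one. Second, each executed Hadamard operation adds an array dimension, so the size bound is not a bound in the program text alone. Third, QHL [3, 4], with its quantitative assertions and unbounded loops, is left to future work.

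We close these gaps under the assumptions listed in the abstract and made precise in Section 4. Our classical program never stores a quantum state. It contains a description of one step of the quantum program, and it recomputes each digit of each amplitude when that digit is needed. The basic tools are the space-efficient linear algebra of Csanky [5] and Borodin, Cook and Pippenger [6], which Watrous [7] applied to quantum simulation.

### 1.1 Contributions and Roadmap

- We give a complete and sound translation of Qafny triples, partial QHL triples and total QHL triples (Section 6). It has linear size, with no dimension parameter, and one classical triple covers all register sizes.
- For cyclotomic amplitudes, the target has no arrays, real numbers or recursion, and uses quadratic memory (Sections 5 and 6). For arbitrary amplitudes, a target with exact complex variables and recursion needs linearly many scalars.
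- We prove an exponential memory lower bound for statement-by-statement translations of programs with black boxes. We also show that a subquadratic version of our translation would improve Savitch's theorem (Section 7).
- With register size and word length given in unary, and without black boxes, verification of our triples is PSPACE-complete. It is therefore strictly easier than verification of array programs over the same words (Section 7).

Section 3 contains the counterexample to the soundness claim of [1].

## 2 Background

***Classical Programs.*** Variables range over $\mathbb N$. *Index expressions* are built from variables and numerals by $+$, truncated $-$, $\times$, div, mod, comparisons, bitwise and/or/xor, and $a^b\bmod c$. Division and reduction by zero return $0$. We write $[\cdot]$ for the $0/1$ value of a condition.

Index expressions may also contain *black boxes*, which are uninterpreted function symbols such as the oracle of the Deutsch–Jozsa algorithm. A black box returns a value no larger than its last argument. For Boolean black boxes this argument is $1$, and we omit it.

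An *integer program* is a deterministic while-program whose assignments and guards use index expressions. Its variables are inputs or scratch variables. Its *memory* is the largest total bit length of its variables during a run. The *size* of a program or formula is the number of nodes in its syntax tree.

***Quantum Predicates.*** A register of $n$ qubits has state space $\mathbb C^d$, where $d=2^n$. For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. A *quantum predicate* is a matrix $A$ with $0\preceq A\preceq I$.

***Arithmetic in Small Space.*** We use the following published result.

**Fact 2.1** ([8, 9]). The sum of a list of binary integers, the product of such a list, and integer division with remainder are computable in deterministic logarithmic space.

Hence an integer can be recovered in logarithmic space from its residues modulo a list of primes of logarithmic bit length, by the Chinese remainder formula. We also use the standard fact that transducers with polynomially long outputs can be composed by recomputing intermediate symbols. Their space bounds add, up to a logarithmic overhead.

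## 3 Overview

**Arrays of kets and interference.** Consider the program
$$q\leftarrow \mathtt H;\quad q\leftarrow\mathtt H;\quad r,x:=\mathtt{measure}(q)$$
on one qubit in state $|0\rangle$. The variable $x$ receives the outcome and $r$ its probability. Since $\mathtt H^2=I$, the program ends with $x=0$ and $r=1$.

The translation of [1, §7.2] turns the two Hadamard operations into the array
$$\big[\,[(\tfrac12,|0\rangle),(\tfrac12,|1\rangle)],\ [(\tfrac12,|0\rangle),(-\tfrac12,|1\rangle)]\,\big].$$
The translated measurement [1, §7.4] picks an entry and keeps all entries with the same ket. It then sets $r$ to the square root of the sum of their squared moduli. Every choice gives $r=1/\sqrt2$.

The translated triple with postcondition $r=1/\sqrt2$ is therefore valid, while the quantum triple is false, whether $r$ denotes a probability or its square root. The cause is that amplitudes of equal kets are never added. This observation concerns the printed translation; we have not examined the accompanying mechanization. Merging equal kets would correct this example, but Theorem 7.1 shows that no statement-by-statement repair avoids exponential memory.

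**Our strategy.** We translate each statement to one clause in a formula for the entries of a one-step matrix. Running the program, summing over the iterations of its loops, and comparing quantum predicates all reduce to scalar arithmetic and matrix powers. We collect these operations in an intermediate language, which we compile to integer programs.

**The main theorems.** The following statements concern the triples of Section 4 and are proved in Section 6.5. A run has *width* $w$ if its classical variables stay below $2^w$. Let $N$ be $n+w+2$ plus the total bit length of the read-only parameters.

**Proposition 3.1 (Exactness).** Each triple has an integer program which, given the parameters and $w$, decides whether the triple holds at width $w$.

**Proposition 3.2 (Completeness and Soundness).** A triple is valid, with no restriction on width, if and only if its translated Hoare triple is valid.

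**Proposition 3.3 (Size and Memory).** The translation has linear size. For a fixed triple, the program of Proposition 3.1 uses $O(N^2)$ bits.

Exactness is what gives the memory bound its content. Without it, a translation could appear economical by checking $n$ qubits only on enormously padded inputs.

## 4 The Source Proof Systems: Qafny and QHL

### 4.1 Terms and Programs

A triple has read-only *parameters*, including $n$. Its expressions may mention $d=2^n$. It also specifies a positive integer $L$ by an index expression in the parameters and $d$. Put $\omega=e^{2\pi i/L}$. *Terms* are given by
$$t::= e\mid \omega^{e}\mid -t\mid t+t\mid t\cdot t\mid t^{-1}\mid \bar t\mid \mathrm{pos}(t)\mid \sum_{i<e}t\mid\prod_{i<e}t,$$
where $e$ is an index expression, $0^{-1}=0$, and $\mathrm{pos}(t)=[\operatorname{Re}t>0]$.

Terms take values in $\mathbb Q(\omega)$. They express Boolean connectives, bounded quantifiers and the test $[t\ne0]=\mathrm{pos}(t\bar t)$. A vector or matrix is given by a term with one or two distinguished indices below $d$.

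Programs are given by
$$S::=\mathtt{skip}\mid x:=e\mid x:=\mathtt{meas}_{o<e}\,K_o\mid S;S\mid \mathtt{if}\ e\ \mathtt{then}\ S\ \mathtt{else}\ S\mid\mathtt{while}\ e\ \mathtt{do}\ S.$$
Here $K_o$ is a matrix term that may depend on $o$ and on the classical store. The statement chooses an outcome $o$, applies $K_o$, and stores $o$ in $x$. A unitary operation is the case $e=1$ with a dummy variable $x$. Resets and finite random choices are also instances.

A *run* $\pi$ from a store $\sigma$ is a terminating execution together with its choices of outcomes. Its *length* counts atomic statements and tests. We write $\sigma_\pi$ for its final store and $K_\pi$ for the product of the operators it applies, with the latest on the left.

### 4.2 QHL Triples

In a QHL triple $\{A\}\,S\,\{B\}$, the matrix terms $A$ and $B$ must denote quantum predicates at every store. Every measurement must satisfy $\sum_oK_o^\dagger K_o\preceq I$ at every store. Define
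$$\mathrm{wp}(B)(\sigma)=\sum_{\pi\text{ from }\sigma}K_\pi^\dagger B(\sigma_\pi)K_\pi. \tag{1}$$
By induction on $k$, the runs of length at most $k$ satisfy $\sum K_\pi^\dagger K_\pi\preceq I$. So (1) converges.

As in [3, 4], the *total* triple holds if $A(\sigma)\preceq\mathrm{wp}(B)(\sigma)$ for all $\sigma$. The *partial* triple holds if $A(\sigma)\preceq I-\mathrm{wp}(I-B)(\sigma)$ for all $\sigma$. These inequalities cover all mixed input states.

### 4.3 Qafny Triples

We lay out Qafny's qubit arrays in one register, treating their offsets as parameters constrained by the precondition. A *locus* $\eta$ is a list of disjoint ranges of qubits. Let $a|_\eta$ be the number formed by the bits of $a$ at $\eta$, and let $a\equiv_\eta b$ mean that $a$ and $b$ agree outside $\eta$. Both are index expressions of size linear in the text of $\eta$.

Take $L$ divisible by $8d$, and suppose that $\eta$ has $k$ qubits. Then $2^{-k/2}=\prod_{i<k}\frac12(\omega^{L/8}+\overline{\omega^{L/8}})$ is a term. The $(a,b)$ entry of a Qafny operation is $[a\equiv_\eta b]$ times the following factor, where $a_i,b_i$ are the bits of $a|_\eta,b|_\eta$.

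| Operation | Factor |
|---|---|
| $\mathtt H$ | $2^{-k/2}\prod_{i<k}(1-2a_ib_i)$ |
| $\mathtt{QFT}$ (conjugate for the inverse) | $2^{-k/2}\,\omega^{a\vert_\eta\cdot b\vert_\eta\cdot L/2^k}$ |
| oracle $\lvert u\rangle\mapsto\omega^{\theta(u)}\lvert F(u)\rangle$ | $\sum_{u<d}[u=b\vert_\eta]\,[a\vert_\eta=F(u)]\,\omega^{\theta(u)}$ |
| measurement with outcome $o<2^k$ | $[a\vert_\eta=0]\,[b\vert_\eta=o]$ |

Qafny discards measured qubits; we leave them in state $|0\rangle$. For-loops are while-loops with counters.

Quantum conditionals use a classical mask $\mathit{ctl}$, initially zero. A conditional on qubit $j$ sets bit $j$ of the mask, runs its body, and clears the bit. Each unitary $U$ is replaced by the matrix whose $(a,b)$ entry is $U(a,b)$ if $b$ has all bits of $\mathit{ctl}$ set, and $[a=b]$ otherwise.

This is correct because a body contains no measurement, leaves its control qubit alone, and updates no classical variable except its own loop counters. Controlling the body thus equals controlling each of its operations. A comparison guard is an oracle followed by such a conditional. The whole embedding has linear size.

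A *Qafny triple* has the form $\{P,\varphi\}\,S\,\{Q,\varphi'\}$, where $P,Q$ are terms and $\varphi,\varphi'$ are vector terms. A Qafny predicate $\eta\mapsto\sum_jz_j|c_j\rangle$ contributes the factor $\sum_jz_j[a|_\eta=c_j]$ to the entry $\varphi(a)$. A further factor sets the discarded qubits to zero. We make two assumptions.

1. On executions from stores with $P\neq0$, all loci are well formed, all oracles are unitary, and no qubit is measured twice. These are Qafny's usual well-formedness conditions; the last holds because measured qubits leave the state.
2. Each probability variable $r$ belongs to one statement $r,x:=\mathtt{measure}(\eta)$ and is read only by the postcondition. It denotes the conditional probability of the outcome at the last execution of that statement, or $0$ if there was none.

The triple holds if, whenever $P(\sigma)\ne0$ and a run $\pi$ from $\sigma$ has $\psi=K_\pi\varphi(\sigma)\ne0$, we have $Q(\sigma_\pi)\ne0$ and $\psi$ is a positive multiple of $\varphi'(\sigma_\pi)$. Normalizing factors such as $1/\sqrt m$ may therefore be omitted from assertions. We also allow a *phase-blind* postcondition, which accepts any nonzero multiple.

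### 4.4 Validity and Width

A triple of any of the three kinds is *valid* if it holds for all parameter values and all interpretations of the black boxes.

For fixed parameters and black boxes, it *holds at width $w$* if its defining condition holds when initial stores and runs are restricted to width $w$. We write $\mathrm{wp}_w$ for the corresponding restriction of (1). Every run has some width, so for every quantum predicate $X$,
$$\mathrm{wp}_w(X)(\sigma)\ \text{ increases to }\ \mathrm{wp}(X)(\sigma)\quad\text{as }w\to\infty. \tag{2}$$

## 5 The Intermediate Representation Based on Matrix Powers

We add two features to terms.

- The constructor $\mathrm{pow}_{i,j<D}(t;k;a,b)$ denotes the $(a,b)$ entry of the $k$-th power of the matrix $(t)_{i,j<D}$, or $0$ if $a$ or $b$ is out of range. Here $D,k,a,b$ are index expressions. We abbreviate it to $M^k(a,b)$.
- A *script* is a list of definitions $F(\bar\imath):=t$ followed by a $0/1$-valued main term. A term may call earlier definitions on index expressions and may read global inputs, including $L$.

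***Representing Values.*** Let $\mathcal R=\mathbb Z[X]/(X^L-1)$, and let $\|p\|$ be the sum of the absolute values of the $L$ coefficients of $p\in\mathcal R$. This norm is submultiplicative.

A *code* for $z$ is a pair $p,q\in\mathcal R$ with $q(\omega)\neq0$ and $z=p(\omega)/q(\omega)$, written as $2L$ binary integers. It has *height* at most $h$, where $h\ge1$, if $\|p\|,\|q\|\le2^h$. Codes may be exponentially long, and we never store them.

**Lemma 5.1 (One Constructor).** Each constructor has a transducer that outputs a code for its result from the following input:

- $L$ in unary;
- the constructor's index values, with the exponent $k$ of pow also in unary;
- codes for its operands, one for each value of the bound variables.

On inputs of length $\lambda$, the transducer uses space $O(\log\lambda)$, or $O(\log\lambda\cdot\log(k+2))$ for pow. If the index values are below $V\geq2$ and the operands have height at most $h$, the result has height at most $2V^3h$.

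*Proof.* Integers, powers of $\omega$, negation and conjugation ($X\mapsto X^{-1}$) are immediate.

*Products and sums.* To multiply a list in $\mathcal R$, lift its members to polynomials of degree below $L$. Choose $\beta=\lambda^{O(1)}$ such that all coefficients of their product have modulus below $2^{\beta-1}$. Evaluate the polynomials at $2^\beta$ and multiply the resulting integers. Add $2^{\beta-1}$ at every digit position in base $2^\beta$. The digits of the result, each reduced by $2^{\beta-1}$, are the coefficients of the product. Finally, fold exponents modulo $L$.

All of this takes logarithmic space by Fact 2.1. It handles products of codes, and it handles sums through
$$\sum_i\frac{p_i}{q_i}=\frac{\sum_ip_i\prod_{j\ne i}q_j}{\prod_jq_j}.$$
The new height is at most $Vh+\log_2V$.

*Signs and inverses.* The real part of $p(\omega)/q(\omega)$ has the sign of $\alpha=g(\omega)$, where $g=p\bar q+\bar pq$. Let $G=\|g\|+2$. The number $\alpha$ is an algebraic integer with at most $L$ conjugates, each of modulus at most $G$. If $\alpha\ne0$, their product is a nonzero integer, so $|\alpha|\ge G^{-L}$.

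Since $\alpha=\sum_jg_j\cos(2\pi j/L)$, it suffices to compute each cosine within $G^{-L-1}/4$. Then $\alpha>0$ exactly when the resulting approximation exceeds $G^{-L}/2$. This requires $b=\lambda^{O(1)}$ bits of precision. They are obtained from $O(b)$ terms of the series for $\pi=16\arctan\frac15-4\arctan\frac1{239}$ and $O(b)$ terms of the cosine series. Fact 2.1 evaluates these finite sums in logarithmic space.

To invert, test $p(\omega)=0$ using the sign of $(p\bar p)(\omega)$. Return $(0,1)$ if it is zero, and $(q,p)$ otherwise.

*Powers.* Write the matrix as $M/q$, where $q$ is the product of all denominators and $M$ has entries in $\mathcal R$. The denominator $q^k$ is a product of a list. The substitution $X=2^\beta$, again with $\beta=\lambda^{O(1)}$, reduces $M^k(a,b)$ to an entry of the $k$-th power of an integer matrix $E$.

That entry has polynomially many bits. After adding a power of two to make it nonnegative, we recover it from its residues modulo polynomially many primes of $O(\log\lambda)$ bits. For $k\ge2$, each residue is computed by Savitch's recursion [10]:
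$$E^k(a,b)=\sum_cE^{\lfloor k/2\rfloor}(a,c)\,E^{\lceil k/2\rceil}(c,b).$$
There are $O(\log(k+2))$ levels, each using $O(\log\lambda)$ bits.

Finally, $q$ and the entries of $M$ have norm at most $2^{V^2h}$. The result therefore has height at most $V\log_2V+V^3h\le2V^3h$. ∎

**Lemma 5.2 (Array Elimination).** From a script of size $s$ one can construct, in polynomial time, an integer program of size $O(s)$ that always halts and stores the script's value in a variable $\mathit{ok}$. Suppose that the inputs and all index values arising in the evaluation have at most $b\geq2$ bits, and that all exponents of pow are at most $\kappa\ge2$. Then the program uses $O(s^2b\log\kappa)$ bits.

*Proof.* Give each binder and each formal argument its own integer variable. For each term node $\nu$, we define a procedure $\mathrm{Sym}_\nu(j)$. It returns the $j$-th symbol of the code that Lemma 5.1 assigns to $\nu$ under the current values of its free variables, or a blank beyond the end of that code.

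At a call $F(\bar e)$, the procedure sets the formal arguments of $F$ and invokes the procedure for its body.

At any other node, it evaluates the node's index expressions and simulates the transducer from the beginning, counting output symbols up to the $j$-th. The work tape is held in two integers. The input tape is not stored. To read a position, the procedure enumerates the input from the left with a counter. It first produces $L$ and the index values. It then runs through the values of the bound variables and obtains each operand's code, symbol by symbol, from the child's procedure.

The call graph is acyclic, so no procedure is active twice. A call thus leaves the variables of every active caller unchanged. Induction on the call graph proves termination and correctness.

For the same reason, each procedure needs only statically allocated variables and one return label. We can therefore assemble everything as a single loop over a program counter. Each node contributes a fixed piece of code and one copy of its index expressions, which gives size $O(s)$.

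A chain of calls has at most $s$ nodes. By Lemma 5.1, all heights are at most $(2\cdot2^{3b})^s$. Every transducer input consequently has length $2^{O(sb)}$. Each node uses $O(sb\log\kappa)$ bits, and there are at most $s$ nodes. ∎

## 6 Translating Quantum Triples to the Intermediate Representation

### 6.1 Translating Statements

Put $W=2^w$. A store of width $w$ is coded as $\sigma=\sum_ix_iW^i$. A prologue of linear size computes $d$, $L$, $W$ and the required powers $W^i$, which become inputs of the script. Reading $x_i$ and forming $\sigma[x_i\mapsto e]$ then add only a constant number of nodes to an expression.

Number the atomic statements and tests. Let $\ell_0$ be the entry location and $\ell_f$ an additional exit location. A *control state* is a pair $\gamma=(\ell,\sigma)$, and $\Gamma$ denotes the number of control states. All tuples are coded in mixed radix.

For $o<W$, the definition $\mathrm{Step}(\gamma,o,\gamma')$ is a sum with one clause for each location other than $\ell_f$. Each clause is multiplied by the test that $\gamma$ is at that location.

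| Statement | Clause |
|---|---|
| $x:=e$, with successor $\ell^+$ | $[o=0]\,[e<W]\,[\gamma'=(\ell^+,\sigma[x\mapsto e])]$ |
| $x:=\mathtt{meas}_{o<e}K_o$, with successor $\ell^+$ | $[o<e]\,[\gamma'=(\ell^+,\sigma[x\mapsto o])]$ |
| test $e$, with successors $\ell^+,\ell^-$ | $[o=0]\big([e\ne0][\gamma'=(\ell^+,\sigma)]+[e=0][\gamma'=(\ell^-,\sigma)]\big)$ |

We treat $\mathtt{skip}$ as a test with equal successors. A second definition of the same shape gives a matrix $\mathrm{Op}(\gamma,o)$, equal to $K_o(\sigma)$ at a $\mathtt{meas}$ statement and to $I$ elsewhere. Both definitions have linear size.

**Lemma 6.1 (Valid Statement Translation).** The runs of width $w$ from $\sigma$ correspond bijectively to the paths from $(\ell_0,\sigma)$ to location $\ell_f$ along edges $(\gamma,o,\gamma')$ with $\mathrm{Step}=1$. The product of the matrices $\mathrm{Op}$ along the path of $\pi$ is $K_\pi$.

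*Proof.* Each clause equals $1$ precisely for the operational steps of its statement whose new store has width $w$, and equals $0$ otherwise. The matrix $\mathrm{Op}$ is the operator applied in that step. Induct on the length. ∎

### 6.2 Translating Loops

We sum over all runs at once, so nested loops need no separate treatment. The first lemma is Csanky's method [5], written in our language.

**Lemma 6.2 (Characteristic Polynomial).** Let a script define a $D\times D$ matrix $M$, and write $\det(I-zM)=\sum_{k\le D}c_k(M)z^k$. Definitions of constant total size express $c_k(M)$.

*Proof.* Newton's identities give $c_0=1$ and $kc_k=-\sum_{j<k}\operatorname{tr}(M^{k-j})c_j$. For $k,j\le D$, define
$$R(k,j)=[k=j=0]-[j<k]\,k^{-1}\operatorname{tr}(M^{k-j}).$$
Induction on $t$ shows that $R^t(k,0)=c_k$ for $k\le t$. Hence $c_k=R^D(k,0)$. ∎

The matrix $I-M$ can be singular when a program may diverge. The next lemma handles this case too.

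**Lemma 6.3 (Infinite Sums).** Let a script define a $D\times D$ matrix $M$ and a vector $y$, and put $a_k=(M^ky)(u)$. Definitions of constant total size express $\sum_{k\ge0}a_k$ whenever this series converges.

*Proof.* Let $q(z)=\sum_ic_i(M)z^i$, and let $f(z)=\sum_ka_kz^k$ for $|z|<1$. For $j\ge D$, the coefficient of $z^j$ in $qf$ is
$$\Big(M^{j-D}\sum_{i\le D}c_iM^{D-i}y\Big)(u),$$
which vanishes by the Cayley–Hamilton theorem. Thus $qf$ is the polynomial
$$g(z)=\sum_{j<D}\Big(\sum_{i\le j}c_ia_{j-i}\Big)z^j.$$

Since $q(0)=1$, the polynomial $q$ vanishes at $1$ to some finite order $m\le D$. By Abel's theorem, $f(z)\to\sum_ka_k$ as $z\uparrow1$. Hence $g(z)/(z-1)^m$ tends to $\big(\sum_ka_k\big)q^{(m)}(1)/m!$. So $g$ vanishes at $1$ to order at least $m$, and $\sum_ka_k=g^{(m)}(1)/q^{(m)}(1)$. Using $0^{-1}=0$, we obtain
$$\sum_ka_k=\sum_{j\le D}\Big(\prod_{l<j}[q^{(l)}(1)=0]\Big)\,g^{(j)}(1)\,\big(q^{(j)}(1)\big)^{-1}.$$
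The derivatives are terms, because $q^{(j)}(1)=\sum_{i\le D}c_i\prod_{l<j}(i-l)$, and likewise for $g$. ∎

**Lemma 6.4 (Valid Loop Translation).** For a QHL triple and $X\in\{B,I-B\}$, definitions of linear size express the entries of $\mathrm{wp}_w(X)(\sigma)$.

*Proof.* Consider the linear map on families of $d\times d$ matrices given by
$$(MY)(\gamma)=\sum_{\gamma'<\Gamma}\sum_{o<W}\mathrm{Step}(\gamma,o,\gamma')\ \mathrm{Op}(\gamma,o)^\dagger\,Y(\gamma')\,\mathrm{Op}(\gamma,o).$$
Its matrix has dimension $\Gamma d^2$. The entry at $((\gamma,a,b),(\gamma',a',b'))$ is the term
$$\sum_{o<W}\mathrm{Step}(\gamma,o,\gamma')\ \overline{\mathrm{Op}(\gamma,o)(a',a)}\ \mathrm{Op}(\gamma,o)(b',b).$$

Let $y(\ell,\sigma)=[\ell=\ell_f]X(\sigma)$. No edge leaves $\ell_f$. By Lemma 6.1, $(M^ky)(\ell_0,\sigma)$ is the contribution to $\mathrm{wp}_w(X)(\sigma)$ of the runs of length exactly $k$. The sum over $k$ converges, and Lemma 6.3 applies to each entry. ∎

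### 6.3 Translating QHL Assertions

**Lemma 6.5 (Valid QHL Translation).** For each partial or total QHL triple, a script of linear size has value $1$ exactly when the triple holds at width $w$.

*Proof.* For a Hermitian $d\times d$ matrix $H$, define
$$\mathrm{Psd}(H)=\prod_{k\le d}\big(1-\mathrm{pos}(-c_k(-H))\big).$$
The numbers $c_k(-H)$ are the coefficients of $\prod_\mu(1+\mu z)$, where $\mu$ ranges over the eigenvalues of $H$. If $H\succeq0$, all these coefficients are nonnegative. Conversely, a polynomial with nonnegative coefficients and constant term $1$ has no positive root, which excludes a negative eigenvalue. Thus $\mathrm{Psd}(H)=[H\succeq0]$.

The main terms for partial and total triples are, respectively,
$$\prod_\sigma\mathrm{Psd}\big(I-A(\sigma)-\mathrm{wp}_w(I-B)(\sigma)\big)\qquad\text{and}\qquad\prod_\sigma\mathrm{Psd}\big(\mathrm{wp}_w(B)(\sigma)-A(\sigma)\big),$$
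where $\sigma$ ranges over the stores of width $w$. Lemmas 6.2 and 6.4 give the size bound. ∎

### 6.4 Translating Qafny Assertions and Measurement

A Qafny postcondition can mention the phase and the measurement probabilities of an individual run. The sum (1) loses this information. We instead enumerate runs, using the fact that all outcomes of a run fit in one $n$-bit word.

**Lemma 6.6 (Valid Qafny Translation).** For each Qafny triple, a script of linear size has value $1$ exactly when the triple holds at width $w$. Suppose also that an index expression $\tau$ in the parameters and $d$ bounds the length of all runs from the precondition. Then the script can be chosen with all exponents of pow at most $\tau$.

*Proof.* For $h<d$, let $o_h(\gamma)$ be $h|_\eta$ when $\gamma$ measures the locus $\eta$, and $0$ otherwise. These choices make execution deterministic. Every run from the precondition arises from some $h$, because it measures pairwise disjoint loci. A deterministic execution that terminates at width $w$ repeats no control state. So if no bound $\tau$ is supplied, we take $\tau=\Gamma$.

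Define a matrix $U_h$ of dimension $\Gamma d$ by its blocks:
$$U_h(\gamma',\gamma)=\sum_{o<W}[o=o_h(\gamma)]\,\mathrm{Step}(\gamma,o,\gamma')\,\mathrm{Op}(\gamma,o)+[\gamma\text{ is at }\ell_f]\,[\gamma'=\gamma]\,I.$$
Let $\psi_0$ have block $\varphi(\sigma)$ at $(\ell_0,\sigma)$ and zero blocks elsewhere. Put $\psi_t=U_h^t\psi_0$ and $p_t=\|\psi_t\|^2$, using the Euclidean norm.

By induction, $\psi_t$ is supported on the control state reached after $t$ steps, where it equals the unnormalized quantum state. It is constant after the exit is reached, and it is zero after the width is exceeded. Let $\psi$ be the block of $\psi_\tau$ at $(\ell_f,\sigma')$. For $\sigma$ satisfying the precondition, the nonzero vectors $\psi$ obtained by varying $h$ are therefore exactly the nonzero vectors $K_\pi\varphi(\sigma)$ of the runs of width $w$ ending in $\sigma'$.

Let $\delta_t(\ell)$ be the indicator that $\psi_t$ has a nonzero block at location $\ell$. When $\psi\ne0$, all of $p_0,\dots,p_\tau$ are positive. The probability variable belonging to location $\ell$ then has the value
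$$\sum_{t<\tau}\delta_t(\ell)\Big(\prod_{t'<\tau}\big(1-[t'>t]\,\delta_{t'}(\ell)\big)\Big)\,p_{t+1}\,p_t^{-1}.$$
We make this a single definition and call it wherever the postcondition mentions a probability variable.

Put $z=\langle\varphi'(\sigma'),\psi\rangle$. By the equality case of the Cauchy–Schwarz inequality, a nonzero $\psi$ is a positive multiple of $\varphi'(\sigma')$ exactly when
$$\mathrm{Ray}=\mathrm{pos}(z)\,\big[z^2=\|\varphi'(\sigma')\|^2\|\psi\|^2\big]$$
equals $1$. For a phase-blind postcondition, replace $\mathrm{pos}(z)$ by $[z\ne0]$ and $z^2$ by $z\bar z$. The main term is
$$\prod_{\sigma,\sigma'}\prod_{h<d}\Big(1-[P(\sigma)\ne0]\,[\|\psi\|^2\ne0]\,\big(1-[Q(\sigma')\ne0]\,\mathrm{Ray}\big)\Big).$$

The definitions of $\mathrm{Step}$, $\mathrm{Op}$, $[o=o_h(\gamma)]$ and the assertions have linear size. All other definitions have constant size. The only matrix powers are $U_h^t$ with $t\le\tau$. ∎

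### 6.5 Translation Completeness and Soundness

For a triple $\Theta$, let $C_\Theta$ be the prologue of Section 6.1 followed by the program that Lemma 5.2 produces from its script. We write it as a single loop over a program counter $\mathit{pc}$, which stops when $\mathit{pc}=0$. Let $\mathrm{Init}$ say that $\mathit{pc}=1$ and that all other scratch variables are zero.

**Theorem 6.7 (Exactness).** Let $\Theta$ be a Qafny, partial QHL or total QHL triple as in Section 4. For all parameters, black boxes and $w$, the program $C_\Theta$ halts. It ends with $\mathit{ok}=1$ if and only if $\Theta$ holds at width $w$.

*Proof.* Combine Lemmas 5.2, 6.5 and 6.6. ∎

For a Qafny triple or a partial QHL triple, the translation is the partial-correctness triple
$$\mathcal T(\Theta)=\{\mathrm{Init}\}\ C_\Theta\ \{\mathit{ok}=1\}.$$

A valid total QHL triple need not hold at any finite width, because its runs may use arbitrarily large values. We therefore define a program $C'_\Theta$ with an additional input $k$. It tries successive widths $w$, starting at the bit length of $k$, and halts when the following script has value $1$:
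$$\prod_{\sigma:\ \text{all values}\ \le k}\mathrm{Psd}\Big(\mathrm{wp}_w(B)(\sigma)-A(\sigma)+\frac{I}{k+1}\Big). \tag{3}$$
The restriction on $\sigma$ is an indicator of linear size. In this case $\mathcal T(\Theta)$ is the total-correctness triple $[\mathrm{Init}]\ C'_\Theta\ [\mathit{ok}=1]$.

**Theorem 6.8 (Translation Completeness and Soundness).** A triple $\Theta$ as in Section 4 is valid if and only if $\mathcal T(\Theta)$ is valid. The equivalence also holds for each fixed choice of parameters and black boxes.

*Proof.* Fix the parameters and black boxes.

A Qafny triple imposes a condition on each run, and each run has a width. So the triple holds exactly when it holds at every width.

For a partial QHL triple, (2) shows that $\mathrm{wp}(I-B)(\sigma)\preceq I-A(\sigma)$ implies the same inequality for every $\mathrm{wp}_w$. The converse follows from (2) because the positive semidefinite cone is closed. In both cases, Theorem 6.7 finishes the proof.

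Suppose that a total triple holds, and fix $k$. Only finitely many stores occur in (3), and their matrices have finite dimension. By (2), some $w$ satisfies
$$\mathrm{wp}(B)(\sigma)-\mathrm{wp}_w(B)(\sigma)\preceq I/(k+1)$$
for all these stores, as do all larger widths. Thus $C'_\Theta$ halts.

Conversely, suppose that $C'_\Theta$ halts for every $k$. For each $\sigma$ and all large $k$, we obtain $A(\sigma)\preceq\mathrm{wp}(B)(\sigma)+I/(k+1)$. Letting $k\to\infty$ proves the total triple. ∎

In particular, every such triple derivable in a sound quantum proof system has a valid translation. If the system is complete for the triple in question, a valid translation implies that the original triple is derivable.

**Theorem 6.9 (Translation Size and Memory).** Let $\Theta$ be a triple as in Section 4, of size $s$.

1. $\mathcal T(\Theta)$ is computable in polynomial time and has size $O(s)$. Its assertions are quantifier-free.
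2. For fixed $\Theta$, the program $C_\Theta$ uses $O(N^2)$ bits. The same bound holds for $C'_\Theta$ up to the end of its round with width $w$.
3. For a fixed Qafny triple with a bound $\tau$ as in Lemma 6.6, the program $C_\Theta$ can be chosen to use $O(N\log(\tau+2))$ bits.
4. If $\Theta$ is a valid Qafny or partial QHL triple, then $\mathcal T(\Theta)$ has a Hoare derivation of size polynomial in $s$, with true arithmetic implications as side conditions.

*Proof.* Part 1 follows from the size bounds above and Lemma 5.2.

For parts 2 and 3, the inputs of a fixed script have $O(N)$ bits. Each index operation increases bit length at most linearly, and bound variables are smaller than their bounds. Since the script is fixed and acyclic, all its index values have $O(N)$ bits. Apply Lemma 5.2 with $\kappa=2^{O(N)}$ and $\kappa=\tau+2$, respectively.

Part 4 uses Cook's argument [11]. The loop body of $C_\Theta$ distinguishes $O(s)$ cases, each with a bounded number of assignments and tests. Let $J$ say that the current valuation is reachable from $\mathrm{Init}$ by finitely many iterations. Gödel's $\beta$-function expresses $J$ in polynomial size.

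Take $J$ as the loop invariant. Its preservation requires $O(s)$ uses of the assignment, sequencing, conditional and consequence rules, with assertions of polynomial size. The implications for initialization and preservation are true by the definition of $J$. The remaining implication, $J\wedge\mathit{pc}=0\Rightarrow\mathit{ok}=1$, is true by Theorem 6.8. ∎

Cyclotomic amplitudes are needed only for counting bits. The target of [1] has exact complex numbers, and with such a target we can drop that restriction.

**Corollary 6.10 (Arbitrary Amplitudes).** Allow arbitrary total complex-valued function symbols in terms. Give the target the same symbols, recursive procedures, and complex variables with exact arithmetic, conjugation and sign tests. Then Theorems 6.7, 6.8 and 6.9(1) remain true. For a fixed triple, the target uses no arrays and keeps $O(N)$ scalars alive.

*Proof.* Lemmas 6.1–6.6 hold over $\mathbb C$. In place of Lemma 5.2, give each node a procedure that returns its value. Sums and products become loops with one accumulator. A power uses the halving recursion of Lemma 5.1 directly over $\mathbb C$, with $O(N)$ frames of constantly many scalars. ∎

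## 7 Lower Bounds for Translations

Our translation does not send a sequence of statements to the sequence of their translations. The following variant of the Deutsch–Jozsa algorithm, taken from quantum communication [12], shows why it cannot.

Let $f$ and $g$ be Boolean black boxes, and let $Z_f$ be the oracle $|u\rangle\mapsto(-1)^{f(u)}|u\rangle$. On an $n$-qubit register $q$, put
$$S_1=(q\leftarrow\mathtt H;\ q\leftarrow Z_f),\qquad S_2=(q\leftarrow Z_g;\ q\leftarrow\mathtt H;\ r,x:=\mathtt{measure}(q)).$$
Let $\Theta_0$ be the Qafny triple for $S_1;S_2$ with precondition $(1,|0^n\rangle)$ and phase-blind postcondition $([x\ne0\vee r<1],|0^n\rangle)$.

**Theorem 7.1 (Statement-by-Statement Translation).** Fix $n$. Let $\{P\}\,e_1;e_2\,\{Q\}$ be a classical partial-correctness triple, possibly with arrays and nondeterminism, in which $P,e_1$ do not mention $g$ and $e_2,Q$ do not mention $f$. Suppose that for every $f,g$ it holds exactly when $\Theta_0$ does. Then at least $2^{2^n-1}$ distinct states occur between $e_1$ and $e_2$. In any binary encoding, one of them takes at least $2^n-1$ bits.

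*Proof.* The amplitude of outcome $0$ is $d^{-1}\sum_u(-1)^{f(u)+g(u)}$. Consider the $2^{d-1}$ Boolean functions on $\{0,\dots,d-1\}$ that vanish at $0$. For these functions, $\Theta_0$ fails exactly when $f=g$.

For each such $f$, choose a violating classical execution under the interpretation $(f,f)$. Let $z_f$ be its state between $e_1$ and $e_2$. Suppose that $z_f=z_g$ for some $f\ne g$. The first half of the execution for $f$, followed by the second half of the execution for $g$, is then a violating execution under $(f,g)$. But $\Theta_0$ holds under that interpretation, a contradiction. ∎

The translation of [1] has this shape, as does any repair that keeps its treatment of sequencing. By Theorem 6.9(3), our program decides $\Theta_0$ in $O(n)$ bits.

Next we compare complexities. A *word instance* consists of a triple without black boxes, values for its parameters, and a width $w$, with $n$ and $w$ in unary. The triple's own index operations are performed modulo $2^w$, and the conditions of Section 4 are promised. The question is whether the triple holds at width $w$.

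**Theorem 7.2 (Complexity).** For each of the three kinds of triple, deciding word instances is PSPACE-complete. Partial correctness of while-programs over $w$-bit words with one word-indexed array, with $w$ in unary, has no polynomial-time reduction to this problem.

*Proof.* In the script of a word instance, stores, control states and all other index values have polynomially many bits. Lemma 5.2 therefore gives polynomial space.

For hardness, take a deterministic linear-space machine with a PSPACE-complete language, and let it idle after halting. Store its state and the two halves of its tape in three words. For a suitable $w$ linear in the input length, a for-loop of $2^w-1$ iterations simulates it to completion. Leave the quantum state untouched, and let the postcondition require acceptance.

An array of $2^w$ words can hold the tape of an exponential-space machine, so the array problem is EXPSPACE-hard. The space hierarchy theorem gives $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$. ∎

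**Theorem 7.3 (Subquadratic Memory).** Suppose that Theorem 6.7 holds for all partial QHL triples with integer programs of memory $O(g(N))$, where $g$ is nondecreasing and $g(N)\ge N$. Then every language in $\mathrm{NSPACE}(m)$ is decidable in deterministic space $O(g(cm))$ for some constant $c$.

*Proof.* Simulate a nondeterministic linear-space machine in variables of width $O(m)$, with its input as a parameter. Resolve each choice by the one-qubit measurement $K_0=K_1=I/\sqrt2$, and terminate exactly on acceptance. The partial triple $\{I\}\,S\,\{0\}$ holds at this width exactly when no accepting computation exists. Here $N=O(m)$, and a Turing machine evaluates each index operation in linear space. ∎

A bound $g(N)=o(N^2)$ would thus improve Savitch's quadratic simulation [10] at linear space.

## 8 Related Work

***Quantum Proof Systems and Their Translations.*** The closest work is [1], from which we take the problem and the formulation in terms of completeness, soundness and size. It builds on Qafny [2] and its compilation to Dafny [13]. The semantics of our QHL triples is that of Ying [3] and Feng and Ying [4].

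Quokka# [14] applies model counting to triples with projective assertions over unitary circuits. Issa, Chareton and Péchoux [15] give a sound path-sum logic for hybrid programs with unbounded loops. Ying [16] identifies inequalities between exponentially large matrices as the bottleneck of QHL verification. For our assertions, such an inequality is a triple about $\mathtt{skip}$, so its word instances are decidable in polynomial space.

Avanzini, Moser, Péchoux and Perdrix [17] locate quantitative properties of Clifford+T programs in the arithmetical hierarchy. This yields computable reductions to classical problems, but does not give our size and memory bounds.

***Space-Bounded Simulation.*** Watrous [7] simulates quantum machines of space $s$ and unrestricted running time in deterministic space $O(s^2)$, using [6]. His theorem compares the acceptance probability from a given initial state with a threshold, over a fixed finite set of algebraic numbers. Our translation decides an operator inequality over all input states and allows roots of unity of exponential order, as the QFT requires. It also handles unbounded classical variables and per-run Qafny assertions, in one program of linear size.

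Aaronson and Watrous [18] take a limit as $z\uparrow1$ in polynomial space, as we do in Lemma 6.3. Aaronson and Chen [19] use halving to simulate quantum circuits in small space. Fefferman and Lin [20] show that estimating minimum eigenvalues to inverse-exponential precision is PSPACE-complete. Our intermediate language is close in spirit to the class VPSPACE [21] and to computation with succinct matrices [22]. Theorem 7.1 applies the standard fooling-set argument for equality to the protocol of [12].

## 9 Conclusion, Future Work, and Limitations

The Qafny and QHL triples of Section 4 translate completely and soundly to linear-size Hoare triples about array-free integer programs. For a fixed triple, each register size and width is decided in quadratic memory. No exact statement-by-statement translation can match this in the presence of black boxes.

Our theorems bound size and memory, and say nothing about solver performance. The target programs recompute heavily. The derivation in Theorem 6.9(4) uses a generic invariant, not the invariants of a quantum proof. Transferring those invariants in a form that solvers can use remains open.

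We do not treat recursion, infinite-dimensional registers, or unbounded quantifiers inside assertions. We also exclude programs that compute with the probability of a measurement outcome, which [1] permits although a quantum device does not return that number. Our proofs are not mechanized.
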